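\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assum}{A\hspace{-2pt}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MK}{\mathrm{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathcal{R}_n}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\av}{\sigma^2_\infty}
\newcommand{\est}{\hat\sigma^2}

\title{A note on the attainable concentration inequalities for variance estimators for uniformly ergodic Markov chains}
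\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which concentration inequalities can hold for an estimator of the asymptotic variance of a bounded function of a uniformly geometrically ergodic Markov chain on a general state space. Moulines, Naumov and Samsonov (2025) bounded the $p$-th moment of the error of the overlapped batch mean (OBM) estimator in terms of $p$, the mixing time $t$ and the run length $n$. We show that, up to absolute constants, a family of deviation bounds indexed by the confidence level and the mixing time is attained by a single estimator if and only if it satisfies one explicit inequality. In particular, a moment bound with leading term $p^{\alpha}t^{\beta}\sqrt{(\log n)/n}$ can hold for all $p$ and $t$ if and only if $\beta\ge3/2$ and $(2\alpha-1)(2\beta-1)\ge1$. An estimator that is given either $p$ or $t$ can achieve $p^{1/2}t^{3/2}$. If it is given neither, the best power of $p$ that can accompany $t^{3/2}$ is $3/4$. The upper bounds are attained by a nonlinear combination of OBM estimators.
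\end{abstract}

\section{Introduction}
\label{sec:intro}
Let $(Z_k)_{k\ge0}$ be a Markov chain on a measurable space $(\mathsf Z,\mathcal Z)$ with kernel $\MK$, initial distribution $\xi$ and invariant distribution $\pi$. Let $f$ be a measurable function with $\|f\|_\infty\le1$. The task is to estimate, from $Z_1,\dots,Z_n$, the asymptotic variance
\[
\av=\Var_\pi(f(Z_0))+2\sum_{k\ge1}\Cov_\pi(f(Z_0),f(Z_k)).
\]
Suppose that the chain is uniformly geometrically ergodic with mixing time $t$ and that $\pi(f)=0$. \citet[Theorem~1]{MNS} use the martingale decomposition of \citet{AC} to show that the OBM estimator $\est_b$ with batch size $b\le(n-1)/2$ satisfies
\begin{equation}
\label{eq:MNS}
\E_\xi^{1/p}\bigl[|\est_b-\av|^p\bigr]\lesssim\frac{pt^3}{\sqrt n}+\frac{p^2t^2\sqrt b}{\sqrt n}+\frac{p^2t^2}{\sqrt b}.
\end{equation}
One and the same estimator obeys \eqref{eq:MNS} for all $p\ge2$ and all $t$. This is useful, since the mixing time is rarely known and a tail bound needs all moments. In this note we find how far a bound of this kind can be improved when the estimator is arbitrary.

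Suppose that we ask for an error of at most $\psi(p,t)$, with probability at least $1-e^{-p}$, on every chain with mixing time $t$. Theorem~\ref{thm:main} states that, up to absolute constants, one estimator can meet all these demands if and only if
\begin{equation}
\label{eq:criterion}
\psi(p,t)+\psi(q,T)\ \ge\ \omega_n(p,t,T):=\min\Bigl\{T,\ t\,\phi\Bigl(\frac{pT}{n}\Bigr)\Bigr\}
\quad\text{for all }p,q\ge2,\ t\le T,
\end{equation}
where $\phi(x)=\sqrt{x\log(e/x)}$ for $x\le1$ and $\phi(x)=x$ for $x\ge1$. As a consequence, there is an estimator, depending on neither $p$ nor $t$, with
\begin{equation}
\label{eq:best}
\E_\xi^{1/p}\bigl[|\est-\av|^p\bigr]\lesssim p^{3/4}t^{3/2}\sqrt{\frac{\log n}{n}}+\frac{p^3t^3}{n^2},\qquad n\ge2.
\end{equation}
In the first term, neither the exponents nor the logarithm can be reduced. One can lower the power of $p$ by raising the power of $t$, along an explicit curve (Corollary~\ref{cor:exponents}). At the rate $\sqrt{(\log n)/n}$, however, no dependence on $t$ permits the sub-Gaussian power $p^{1/2}$. That power becomes available as soon as the estimator is given either $p$ or $t$ (Corollary~\ref{cor:finite}). Quadratic forms with deterministic weights, the class studied by \citet{MNS}, cannot achieve \eqref{eq:best}. For them the best power of $n$ that can accompany $t^{3/2}$, uniformly in $t\le n$, is $n^{-1/4}$ (Proposition~\ref{prop:quadratic}). This is also the power that \eqref{eq:MNS} gives at $b=\sqrt n$.

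The exponent $3/4$ arises as follows. Measure errors in units of $\sqrt{(\log n)/n}$, with $n$ large. We construct a chain with mixing time $T$ that is within relative entropy $p/2$ of fair coin tosses, although its asymptotic variance is larger by about $\sqrt{pT}$. An estimator that is accurate to $T^{3/2}$ on this chain must report the excess as long as $T\ll\sqrt p$. It then also reports it, with probability at least $e^{-p}$, when the data are coin tosses. Taking $T$ to be a small multiple of $\sqrt p$ gives an error of order $p^{3/4}$.

\paragraph{Earlier work.}
The OBM estimator is due to \citet{MS}, and its best mean squared error is in general of order $n^{-2/3}$ \citep{FJ}. Combining two batch sizes removes the leading bias \citep{PR} and gives order $(\log n)/n$ under geometric decay of correlations \citep{Dingec}. On a finite state space order $1/n$ is possible, with constants that depend on the number of states \citep{APM}. The closest upper bound that we know is that of \citet[Propositions~3.2 and~3.3]{GP}. For a stationary chain, their truncated autocovariance sum with about $t\log n$ lags has error of order $p^{1/2}t^{3/2}n^{-1/2}\log n$. This choice of lags uses $t$. A lower bound for the limiting variance of averaged stochastic gradient descent, at a fixed confidence level, is given by \citet{BNS}.

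Our general method comes from adaptive estimation, where the rate $\sqrt{(\log n)/n}$ is familiar for analytic functions \citep[see][]{LL}. Two-point bounds between different classes go back to \citet{Lepski} and \citet{BL}. In Gaussian models, \citet{CL05,CL06} describe adaptation through a between-class modulus of continuity, and show that probabilistic and squared error behave differently. Estimators obtained by intersecting confidence intervals appear in \citet{GN} and \citet{DLLO}. The latter paper shows, for the mean of heavy-tailed independent data, that not knowing the confidence level has a cost when the variance is unknown. The new part here is the evaluation of the modulus $\omega_n$ between two mixing classes, up to absolute constants and for all values of the parameters, together with its consequences.

\paragraph{Problem setting.}
The letters $n,t,T$ denote positive integers. Unless stated otherwise, $p$ and $q$ are integers that are at least $2$. We write $\lesssim$ for an inequality up to an absolute constant, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

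\begin{assum}
\label{assum:UGE}
The kernel $\MK$ has an invariant distribution $\pi$, and for every $k\ge0$,
\[
\sup_{z,z'\in\mathsf Z}\mathsf d_{\mathrm{tv}}\bigl(\MK^k(z,\cdot),\MK^k(z',\cdot)\bigr)\le4^{-\lfloor k/t\rfloor}.
\]
\end{assum}

By submultiplicativity it is enough to check $k=t$. In \citet{MNS} the exponent is printed with a ceiling, which would force A\ref{assum:UGE} to hold with $t=1$. We use the floor, as does the proof of their Lemma~6.

Let $\C(t)$ be the class of models $(\mathsf Z,\MK,f,\xi)$ that satisfy A\ref{assum:UGE} and $\|f\|_\infty\le1$. These classes increase with $t$. The mean $\pi(f)$ and the initial distribution are arbitrary. An \emph{estimator} is a measurable function $\est$ of $Z_1,\dots,Z_n$. It may depend on $\mathsf Z$ and $f$, but not on $\MK$ or $\xi$. Its risk is
\[
\R(p,t)=\sup_{\C(t)}\|\est-\av\|_p .
\]
A \emph{profile} is a function $\psi(p,t)$ with values in $[0,\infty]$. The estimator \emph{attains} $\psi$ if
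\[
\PP_\xi\bigl(|\est-\av|>\psi(p,t)\bigr)\le e^{-p}
\qquad\text{for all $p$, all $t$ and all models in $\C(t)$.}
\]
The value $\psi(p,t)=\infty$ means that no demand is made at $(p,t)$.

The lower bounds rest on two examples. A \emph{sign chain} is a stationary Markov chain $H=(H_k)$ on a finite set, together with a function $f$ such that $X_k=f(H_k)$ takes the values $\pm1$ and has mean zero. The basic sign chain has two states. At each step it draws a new uniform sign with probability
\[
\kappa_t=\frac2{t+1},
\]
and otherwise keeps its sign. It lies in $\C(t)$ because $1-\kappa_t\le e^{-2/t}$, and its asymptotic variance is $\sum_{k\in\mathbb Z}(1-\kappa_t)^{|k|}=t$. Let $\PP_t$ be the law of $n$ consecutive values of this chain, so that $\PP_1$ describes fair coin tosses. For any sign chain put
\[
\KL_t(H)=\KL\bigl(\Law(X_1,\dots,X_n)\,\big\|\,\PP_t\bigr).
\]

\begin{proposition}
\label{prop:copy}
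Let $t\le T$, let $m\ge1$ be an integer, and let $0<u\le e^{-18m}$. There is a sign chain $H$ in $\C(T)$ such that, for an absolute constant $C_1$,
\[
\av\ge t(1+u/2),\qquad \KL_t(H)\le C_1\frac{nu^2}{mT}.
\]
\end{proposition}
\begin{proof}
See Section~\ref{sec:copy}.
\end{proof}

The factor $m$ in the denominator will produce the logarithm in $\phi$. Large changes of the variance come from a simpler example.

\begin{proposition}
\label{prop:four}
Let $T\ge2t$ and $0<u\le T/t$. There is a reversible sign chain $H$ in $\C(T)$, with four states, such that
\[
\av\ge t(1+u/2),\qquad \KL_t(H)\le\frac{8n}{T}\min\{u,u^2\}.
\]
\end{proposition}
\begin{proof}
See Section~\ref{sec:four}.
\end{proof}

These entropy bounds concern the signs only, while an estimator sees the states. The next lemma shows that on a general state space this does not help it.

\begin{lemma}
\label{lem:testing}
Suppose that an estimator attains $\psi$, and let $H$ be a sign chain in $\C(T)$ with asymptotic variance $s$ and $\KL_t(H)\le p/2$. Then
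\[
\psi(p,t)+\psi(q,T)\ge s-t\qquad\text{for every }q\ge2 .
\]
If $H$ is reversible, it is enough that $\psi$ is attained over reversible models.
\end{lemma}
\begin{proof}
See Section~\ref{sec:testing}.
\end{proof}

\section{Applications to the concentration of variance estimators}
\label{sec:main}
We first describe the estimator that will match the lower bounds. Put
\[
L(x)=1+\max\{0,\log(1/x)\},\qquad \chi(x)=\sqrt x+x,\qquad x>0,
\]
so that $\phi(x)=\max\{x,\sqrt{xL(x)}\}$. The function $L$ is non-increasing, while $xL(x)$ is increasing and equals $1$ at $x=1$. Hence $\phi$ is increasing. The function $\chi$ is increasing and subadditive, and for $k\ge1$,
\begin{equation}
\label{eq:elementary}
\phi(kx)\le k\phi(x),\qquad\chi(kx)\le k\chi(x),\qquad\chi(xL(x))\le2\phi(x).
\end{equation}
The OBM estimator with batch size $b$ is
\[
\est_b=\frac{b}{n-b+1}\sum_{i=0}^{n-b}\bigl(\pi_{b,i}(f)-\pi_n(f)\bigr)^2,
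\qquad\pi_{b,i}(f)=\frac1b\sum_{\ell=1}^bf(Z_{i+\ell}),
\]
where $\pi_n(f)=\pi_{n,0}(f)$. Its natural target is $\sigma_b^2=b\Var_\pi(\pi_{b,0}(f))$. We also use the bias-corrected version
\[
F_b=2\est_{2b}-\est_b ,
\]
which is the OBM analogue of the flat-top estimator of \citet{PR}. The following facts are proved by standard blocking arguments.

\begin{lemma}
\label{lem:OBM}
For every model in $\C(t)$, the numbers $\av$ and $\sigma_b^2$ lie in $[0,6t]$. Moreover:
\begin{enumerate}[(a)]
\item if $b\ge t$, then $|2\sigma_{2b}^2-\sigma_b^2-\av|\le16\cdot2^{-b/t}\sigma_b^2$;
\item if $t\le b\le n/2$, then $\|\est_b-\sigma_b^2\|_p\lesssim t\,\chi(pb/n)$ for all real $p\ge2$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Section~\ref{sec:OBM}.
\end{proof}

It matters that the bias in (a) is bounded in terms of $\sigma_b^2$, which can be estimated, rather than in terms of $t$. For each pair $(p,t)$ define
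\[
b_{p,t}=2tL(pt/n),\qquad
\lambda_{p,t}(b)=p+\frac{b}{b_{p,t}}+\frac{b_{p,t}}{b},\qquad
\Delta_{p,t}(b)=t\,\chi\Bigl(\frac{b\,\lambda_{p,t}(b)}{n}\Bigr).
\]
Let $\Sset_{p,t}$ be the set of all $s\in[0,6t]$ such that, for every power of two $b\in[t,n/4]$,
\begin{equation}
\label{eq:set}
\est_b\le6t+C_2\Delta_{p,t}(b),\qquad
|F_b-s|\le16\cdot2^{-b/t}\est_b+C_2\Delta_{p,t}(b).
\end{equation}
This is a closed interval, possibly empty, that is computed from the data.

\begin{lemma}
\label{lem:sets}
For a suitable absolute constant $C_2$ the following statements hold.
\begin{enumerate}[(a)]
\item For every model in $\C(t)$ we have $\PP_\xi(\av\in\Sset_{p,t})\ge1-e^{-p}$.
\item For any data, if $t\le T$, $s\in\Sset_{p,t}$ and $s'\in\Sset_{q,T}$, then
\[
|s-s'|\lesssim\omega_n(p,t,T)+\omega_n(q,T,T).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Section~\ref{sec:sets}.
\end{proof}

\begin{theorem}
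\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for every $n\ge1$ and every profile $\psi$.
\begin{enumerate}[(a)]
\item If some estimator attains $\psi$, then
\[
\psi(p,t)+\psi(q,T)\ge c\,\omega_n(p,t,T)\qquad\text{for all }p,q\ge2,\ t\le T.
\]
\item If $\psi$ satisfies \eqref{eq:criterion}, then $C\psi$ is attained by a non-negative function of the OBM estimators $\est_1,\est_2,\est_4,\dots$
\item If some estimator attains $\psi$ over reversible models, then for all $p,q\ge2$ and $T\ge2t$,
\[
\psi(p,t)+\psi(q,T)\ge\frac1{32}\min\Bigl\{T,\ t\max\Bigl(\sqrt{\frac{pT}n},\frac{pT}n\Bigr)\Bigr\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $x=pT/n$. We begin with (c). Apply Proposition~\ref{prop:four} with
\[
u=\min\{T/t,\ \max(\sqrt x,x)/16\}.
\]
Then $\min\{u,u^2\}\le x/16$, so $\KL_t(H)\le p/2$. Lemma~\ref{lem:testing} gives $\psi(p,t)+\psi(q,T)\ge tu/2$, which proves (c).

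Part (c) implies (a) when $x\ge1$ and $T\ge2t$. In the remaining cases put $y=\min\{x,1\}$, and note that $t\phi(y)\ge\omega_n(p,t,T)/2$. Take
\[
m=\lceil L(y)/72\rceil,\qquad u=c_1\sqrt{my},\qquad c_1=\min\{e^{-37},(2C_1)^{-1/2}\}.
\]
Since $L(y)>72(m-1)$, we have $y<e^{73-72m}$, and so $u\le\sqrt m\,e^{-36m}\le e^{-18m}$. Proposition~\ref{prop:copy} therefore applies and gives $\KL_t(H)\le C_1c_1^2ny/T\le p/2$. By Lemma~\ref{lem:testing},
\[
\psi(p,t)+\psi(q,T)\ge tu/2\ge c_1t\phi(y)/18 .
\]
This proves (a).

For (b), condition \eqref{eq:criterion} gives $\omega_n(p,t,T)+\omega_n(q,T,T)\le\psi(p,t)+3\psi(q,T)$ when $t\le T$. By Lemma~\ref{lem:sets}(b) there is an absolute constant $C$ such that
\begin{equation}
\label{eq:compatible}
|s-s'|\le C\psi(p,t)+C\psi(q,T)\qquad\text{for all }s\in\Sset_{p,t},\ s'\in\Sset_{q,T}.
\end{equation}
This statement is symmetric in the two pairs, so it holds for all $t$ and $T$. Define
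\begin{equation}
\label{eq:estimator}
\est=\inf\bigl\{s'+C\psi(q,T):\ q\ge2,\ T\ge1,\ s'\in\Sset_{q,T}\bigr\},
\end{equation}
and put $\est=0$ if the infimum is infinite. Only the left endpoints of countably many intervals are involved, so $\est$ is measurable. Suppose that $\psi(p,t)<\infty$ and $s\in\Sset_{p,t}$. Then $\est\le s+C\psi(p,t)$ by definition, and $\est\ge s-C\psi(p,t)$ by \eqref{eq:compatible}. By Lemma~\ref{lem:sets}(a), for a model in $\C(t)$ we may take $s=\av$ with probability at least $1-e^{-p}$.
\end{proof}

The lower bounds use only stationary chains with $\pi(f)=0$, on one fixed state space and with one fixed $f$. The demand at level $p$ is used for a single model, which for $t=1$ has independent observations. The constants have not been optimized, and \eqref{eq:estimator} is not meant as a practical procedure. For reversible chains we do not determine the logarithmic factor.

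We now pass to moments. By Markov's inequality every estimator attains the profile $e\R$, so
\begin{equation}
\label{eq:risk}
\R(p,t)+\R(q,T)\ge(c/e)\,\omega_n(p,t,T),\qquad t\le T.
\end{equation}
Conversely, if an estimator attains $\psi$, then Lemma~\ref{lem:moments} gives
\begin{equation}
\label{eq:growth}
\R(p,t)\lesssim\psi(p,t)\quad\text{whenever}\quad\psi(kp,t)\le k^3\psi(p,t)\text{ for all integers }k\ge1.
\end{equation}

\begin{corollary}
\label{cor:exponents}
For real $\alpha$ and $\beta$ the following are equivalent.
\begin{enumerate}[(a)]
\item There are a sequence of estimators and a constant $K$ such that, for all $p$ and $t$,
\[
A(p,t):=\limsup_{n\to\infty}\sqrt{\frac n{\log n}}\,\R(p,t)\le Kp^\alpha t^\beta .
\]
\item There is a sequence of estimators such that, for all $p$, $t$ and $n\ge2$,
\[
\R(p,t)\lesssim p^\alpha t^\beta\sqrt{\frac{\log n}n}+\frac{p^3t^3}{n^2}.
\]
\item $\beta\ge3/2$ and $(2\alpha-1)(2\beta-1)\ge1$.
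\end{enumerate}
Moreover, if a sequence of estimators has $A(2,t)<\infty$ for every $t$, then $A(p,1)/\sqrt p\to\infty$ as $p\to\infty$.
\end{corollary}

\begin{proof}
Clearly (b) implies (a). Letting $n\to\infty$ in \eqref{eq:risk} gives, for any sequence of estimators,
\begin{equation}
\label{eq:limit}
A(p,t)+A(2,T)\ge(c/e)\,t\sqrt{pT},\qquad t\le T.
\end{equation}
If $A(2,T)<\infty$, then $\liminf_{p}A(p,1)/\sqrt p\ge(c/e)\sqrt T$. This proves the last assertion.

Assume (a). Taking $p=2$ and $t=T\to\infty$ in \eqref{eq:limit} shows that $\beta\ge3/2$. Next take $t=1$ and $T=\lceil\epsilon p^{1/(2\beta-1)}\rceil$ with $\epsilon>0$ fixed. We obtain
\[
\liminf_{p\to\infty}Kp^{\alpha-\beta/(2\beta-1)}\ge(c/e)\epsilon^{1/2}-2^\alpha K\epsilon^\beta .
\]
The right side is positive for small $\epsilon$. Hence $\alpha\ge\beta/(2\beta-1)$, which is (c).

Assume (c). We may suppose that $\alpha=\beta/(2\beta-1)\le3/4$. Since $\beta-1/2\ge1$,
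\begin{equation}
\label{eq:young}
\begin{split}
t\sqrt{pT}&\le(p^\alpha t^\beta)^{1-1/(2\beta)}(T^\beta)^{1/(2\beta)}\le p^\alpha t^\beta+T^\beta,\\
\frac{ptT}n&=\Bigl(\frac{p^3t^3}{n^2}\Bigr)^{1/3}\Bigl(\frac{T^{3/2}}{\sqrt n}\Bigr)^{2/3}\le\frac{p^3t^3}{n^2}+\frac{T^{3/2}}{\sqrt n}.
\end{split}
\end{equation}
We also have $\omega_n(p,t,T)\lesssim t\sqrt{pT}\sqrt{(\log n)/n}+ptT/n$. Thus an absolute multiple of the right side of (b) satisfies \eqref{eq:criterion}. Theorem~\ref{thm:main}(b) and \eqref{eq:growth} now give (b).
\end{proof}

The choice $(\alpha,\beta)=(3/4,3/2)$ is \eqref{eq:best}. The next result compares, for finite $n$, estimators that are given $t$, given $p$, or given neither. The benchmark is
\[
r_n(p,t)=\omega_n(p,t,t)=
\begin{cases}
t\sqrt{(pt/n)\log(en/(pt))},&pt\le n,\\
t,&pt\ge n.
\end{cases}
\]

\begin{corollary}
\label{cor:finite}
Let $n\ge1$. Every estimator satisfies $\R(p,t)\gtrsim r_n(p,t)$ for all $p$ and $t$. Moreover:
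\begin{enumerate}[(a)]
\item For each $t_0$ there is an estimator with $\R(p,t_0)\lesssim r_n(p,t_0)$ for all $p$.
\item For each $p_0$ there is an estimator with $\R(p_0,t)\lesssim r_n(p_0,t)$ for all $t$.
\item If an estimator satisfies $\R(2,t)\le Kr_n(2,t)$ for all $t$, then
\[
\R(p,t)\ge c_K\,p^{1/4}r_n(p,t)\qquad\text{whenever }2\le p\le\sqrt{n/t},
\]
where $c_K>0$ depends only on $K$.
\item There is an estimator with $\R(2,t)\lesssim r_n(2,t)$ for all $t$, and $\R(p,t)\lesssim p^{1/4}r_n(p,t)$ whenever $2\le p\le\sqrt{n/t}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first assertion is \eqref{eq:risk} with $(q,T)=(p,t)$. For (a), (b) and (d) we give a profile that satisfies \eqref{eq:criterion}, and then apply Theorem~\ref{thm:main}(b) and \eqref{eq:growth}.

For (a), take $\psi(p,t_0)=r_n(p,t_0)$ and $\psi(p,t)=\infty$ for $t\ne t_0$.

For (b), take $\psi(p,t)=k^2r_n(p_0,t)$ with $k=\max\{1,p/p_0\}$. If $p_0T\ge n$, then $\omega_n(p,t,T)\le T\le\psi(q,T)$. Otherwise use the bound $\omega_n(p,t,T)\le kt\phi(p_0T/n)$, which follows from \eqref{eq:elementary}. Its right side is at most $r_n(p_0,T)\le\psi(q,T)$ when $T\ge kt$. It is at most $k^2t\phi(p_0t/n)=\psi(p,t)$ when $T<kt$.

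For (c), let $p\le\sqrt{n/t}$ and $\Lambda=\log(en/t)$. If $t\le T\le t\sqrt p$, then $t/n\le pT/n\le(t/n)^{1/4}$, and so $\Lambda/4\le L(pT/n)\le\Lambda$. In particular,
\begin{equation}
\label{eq:moderate}
\tfrac12\,t\sqrt{pt\Lambda/n}\le r_n(p,t)\le t\sqrt{pt\Lambda/n}.
\end{equation}
For the same $T$ we have $r_n(2,T)\le2T\sqrt{T\Lambda/n}$. With $c'=c/(2e)$, inequality \eqref{eq:risk} gives
\[
\R(p,t)\ge\bigl(c't\sqrt p-2KT\bigr)\sqrt{T\Lambda/n}.
\]
Put $\epsilon=\min\{1,c'/(4K)\}$. If $\epsilon\sqrt p\ge1$, the choice $T=t\lfloor\epsilon\sqrt p\rfloor$ proves the claim. Otherwise $p^{1/4}\le\epsilon^{-1/2}$, and the claim follows from $\R(p,t)\gtrsim r_n(p,t)$.

For (d), take
\[
\psi(p,t)=2\bigl(p^{3/4}+p^3\min\{1,t/n\}^{3/2}\bigr)r_n(2,t).
\]
If $2T\ge n$, then $\omega_n(p,t,T)\le T\le\psi(q,T)$. Otherwise put $\epsilon=\sqrt{L(2T/n)/n}\ge n^{-1/2}$. Then $r_n(2,t)\ge t^{3/2}\epsilon$ and $r_n(2,T)\ge T^{3/2}\epsilon$. By \eqref{eq:young} with $\beta=3/2$,
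\[
\omega_n(p,t,T)\le t\sqrt{pT}\,\epsilon+\frac{ptT}n
\le p^{3/4}t^{3/2}\epsilon+\frac{p^3t^3}{n^2}+2T^{3/2}\epsilon\le\psi(p,t)+\psi(q,T).
\]
Finally, $\psi(2,t)\lesssim r_n(2,t)$ for all $t$. If $p\le\sqrt{n/t}$, then $\psi(p,t)\le4p^{3/4}r_n(2,t)\lesssim p^{1/4}r_n(p,t)$ by \eqref{eq:moderate}.
\end{proof}

We end this section with the quadratic forms
\begin{equation}
\label{eq:form}
U_n=\sum_{1\le j\le\ell\le n}w_n(\ell,j)f(Z_\ell)f(Z_j)
\end{equation}
with deterministic weights. They include all batch mean and lag window estimators with a deterministic bandwidth, with or without centering at the sample mean.

\begin{proposition}
\label{prop:quadratic}
Let $\beta>1$ and $\gamma>0$. There exist forms \eqref{eq:form} and a constant $K$ with $\R(2,t)\le Kt^\beta n^{-\gamma}$ for all $n$ and all $t\le n$ if and only if $\gamma\le(\beta-1)/(2\beta-1)$.
\end{proposition}

\begin{proof}
Under $\PP_1$ the variance of $U_n$ is $\sum_{j<\ell}w_n(\ell,j)^2$, so this sum is at most $\R(2,1)^2$. The means of $U_n$ under $\PP_T$ and $\PP_1$ differ by $\sum_{j<\ell}w_n(\ell,j)(1-\kappa_T)^{\ell-j}$. Since $\sum_{j<\ell}(1-\kappa_T)^{2(\ell-j)}\le nT$, the Cauchy--Schwarz inequality gives
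\[
T-1\le\R(2,T)+\bigl(1+\sqrt{nT}\bigr)\R(2,1).
\]
Suppose that the bound holds with some $\gamma>(\beta-1)/(2\beta-1)$. Decreasing $\gamma$ if necessary, assume that $\gamma<1/2$. Take $T=\lceil4K^2n^{1-2\gamma}\rceil$, which tends to infinity and is at most $n$ for large $n$. Then $\sqrt{nT}\,\R(2,1)\le T/2$, so $T/2-1-K\le KT^\beta n^{-\gamma}$. Letting $n\to\infty$ gives $\gamma\le(\beta-1)(1-2\gamma)$, a contradiction.

Conversely, let $\gamma=(\beta-1)/(2\beta-1)$ and $b=\lceil n^{1/(2\beta-1)}\rceil$. Take $U_n=F_b$ if $b\le n/4$, and $U_n=0$ for the finitely many other $n$. For $t\le b$, Lemma~\ref{lem:OBM} bounds the risk of $F_b$ by a multiple of $t\sqrt{b/n}+t2^{-b/t}$. For $t>b$ the risk is at most a multiple of $t$, because $|F_b|\le16b$. In both cases it is at most $t\sqrt{b/n}+t(t/b)^{\beta-1}\lesssim t^\beta n^{-\gamma}$, up to a factor that depends only on $\beta$.
\end{proof}

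\section{Postponed proofs}
\label{sec:proofs}
Below $I(\cdot\,;\cdot)$ denotes mutual information. We use the standard bound
\begin{equation}
\label{eq:information}
I(V;W)\le\E\,\KL\bigl(\Law(W\mid V)\,\|\,\nu\bigr),
\end{equation}
valid for every probability measure $\nu$, and its conditional version. Sign chains are extended to stationary sequences indexed by $\mathbb Z$, and $\X_k=\sigma(X_j:j\le k)$.

\subsection{Proof of Proposition~\ref{prop:copy}}
\label{sec:copy}
We modify the two-state chain so that it sometimes copies one of its last $mT$ values instead of drawing a new sign. Such copying is the mechanism of discrete autoregressions \citep{JL}, and we compute covariances from the resulting genealogy, as in \citet{HS}. A memory of length $mT$ would make the mixing time too long, so the memory is erased at a rate of order $1/T$. The main point of the proof is that the signs reveal almost nothing about when the memory is full.

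\paragraph{Construction.}
Put
\[
\kappa=\kappa_t,\qquad B=mT,\qquad\eta=e^{-6m},\qquad\delta=u/\eta\le\eta^2 .
\]
For $k\in\mathbb Z$ take mutually independent random variables as follows. The variables $R_k$, $E_k$ and $D_k$ are Bernoulli with parameters $\kappa$, $1-e^{-6/T}$ and $\delta$. The variable $J_k$ is uniform on $\{1,\dots,B\}$, and $\varepsilon_k$ is a uniform sign. Let $\G_k$ be the $\sigma$-field generated by these variables up to time $k$.

A state is a word in the letters $\pm1$ of length between $1$ and $B+1$, and $f$ is its last letter. A word of length $B+1$ is called full. Let $A_k$ be the indicator that $H_{k-1}$ is full. The next letter is
\begin{equation}
\label{eq:copy}
X_k=\begin{cases}
X_{k-1},&R_k=0,\\
X_{k-J_k},&R_k=1,\ D_kA_k=1,\\
\varepsilon_k,&R_k=1,\ D_kA_k=0,
\end{cases}
\end{equation}
where $X_{k-j}$ is read as the $j$-th letter from the end of $H_{k-1}$. If $E_k=1$, then $H_k$ is the one-letter word $X_k$. If $E_k=0$, we append $X_k$ to $H_{k-1}$, and delete the first letter if $H_{k-1}$ was full. This defines a homogeneous Markov chain on a finite set.

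\paragraph{Mixing time.}
Run two copies from arbitrary words at time $0$, with the same driving variables. Let $\ell\le T$ be the last time with $E_\ell=1$, and let $i\le\ell$ be the last time with $R_i=1$. If $i\ge1$ and $D_i=0$, both copies equal the one-letter word $\varepsilon_i$ at time $\ell$, and hence they agree at time $T$.

Since $1-\kappa\le e^{-2/T}$, we have $\PP(i\le0\mid\ell)\le e^{-2\ell/T}$. This bound holds trivially when $\ell\le0$. Also $\PP(T-\ell\ge j)=e^{-6j/T}$ for integers $j\ge0$, so $T-\ell$ is stochastically smaller than an exponential variable with mean $T/6$. The copies therefore disagree at time $T$ with probability at most
\[
e^{-2}\,\E e^{2(T-\ell)/T}+\delta\le\tfrac32e^{-2}+e^{-12}<\tfrac14 .
\]
Thus the chain lies in $\C(T)$. Its invariant law is unique, hence invariant under a global change of sign, and so $\pi(f)=0$.

Call $k$ a reset time if $R_k=E_k=1$ and $D_k=0$. At such a time $H_k$ is the word $\varepsilon_k$, whatever the past. Almost surely there are reset times arbitrarily far in the past. Running the recursion from them gives a stationary version indexed by $\mathbb Z$ and adapted to $(\G_k)$, which we use from now on. For this version,
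\[
A_k=\mathbf 1\{E_{k-B}=\dots=E_{k-1}=0\},\qquad\E A_k=\eta .
\]

\paragraph{Asymptotic variance.}
In the first two cases of \eqref{eq:copy}, link $k$ to $k-1$ or to $k-J_k$, respectively. In the third case call $k$ a root. Every reset time is a root and no link passes over it, so the links lead from each $k$ to a root $o(k)$. We have $X_k=\varepsilon_{o(k)}$, and the links are independent of $(\varepsilon_k)$. Hence
\[
\av=\sum_{k\in\mathbb Z}\PP\bigl(o(k)=o(0)\bigr)=\E\,\#\{k:o(k)=o(0)\}.
\]
Cut $\mathbb Z$ into runs, starting a new run at each $k$ with $R_k=1$. All points of a run have the same root. The run that contains $0$ has expected length $\sum_k(1-\kappa)^{|k|}=t$. Let $i$ be its first point. Conditionally on the sequences $(R_k)$ and $(J_k)$, the event $D_iA_i=1$ has probability $\delta\eta=u$. On this event the earlier run that contains $i-J_i$ also has the root $o(0)$. Given $i$ and $J_i$, the variables $R_k$ with $k<i$ are still independent Bernoulli variables with parameter $\kappa$. That earlier run therefore has expected length at least $\sum_{j\ge0}(1-\kappa)^j=1/\kappa\ge t/2$. This proves that $\av\ge t+ut/2$.

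\paragraph{Relative entropy.}
Let $\bar X_k=B^{-1}\sum_{j=1}^BX_{k-j}$. By \eqref{eq:copy},
\begin{equation}
\label{eq:drift}
\E[X_k\mid\G_{k-1}]=(1-\kappa)X_{k-1}+\kappa\delta A_k\bar X_k .
\end{equation}
Conditioning on $\X_{k-1}$ instead replaces $A_k$ by $\theta_k=\E[A_k\mid\X_{k-1}]$. The first sign is uniform under both laws. Lemma~\ref{lem:entropy} and stationarity therefore give
\begin{equation}
\label{eq:KL}
\KL_t(H)\le n\kappa\delta^2\,\E[\theta_0^2\bar X_0^2]\le n\kappa\delta^2\,\|\theta_0\|_4^2\,\|\bar X_0\|_4^2 .
\end{equation}

We first bound $\bar X_0$. The martingale differences $M_k=X_k-\E[X_k\mid\G_{k-1}]$ satisfy $|M_k|\le2$ and
\[
\E[M_k^2\mid\G_{k-1}]\le\E[(X_k-X_{k-1})^2\mid\G_{k-1}]\le4\kappa .
\]
The inequality of \citet[Theorem~21.1]{Burkholder} gives
\[
\Bigl\|\sum_{k=1}^BM_k\Bigr\|_4\lesssim\Bigl\|\sum_{k=1}^B\E[M_k^2\mid\G_{k-1}]\Bigr\|_2^{1/2}+\Bigl\|\max_{1\le k\le B}|M_k|\Bigr\|_4\lesssim\sqrt{\kappa B},
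\]
where we used $\kappa B\ge\kappa t\ge1$. Summing \eqref{eq:drift} over $k=1,\dots,B$ yields
\[
\kappa B\bar X_B=X_0-X_B+\sum_{k=1}^BM_k+\kappa\delta\sum_{k=1}^BA_k\bar X_k .
\]
By Minkowski's inequality and stationarity, $(1-\delta)\kappa B\|\bar X_0\|_4\lesssim\sqrt{\kappa B}$. Hence
\begin{equation}
\label{eq:fourth}
\|\bar X_0\|_4^2\lesssim\frac1{\kappa B}.
\end{equation}

We next bound $\theta_0$. Let $W=(X_{-B},\dots,X_{-1})$. The indicator $A_0$ is independent of $\X_{-B-1}$, so Pinsker's inequality gives
\[
2\,\E(\theta_0-\eta)^2\le I(A_0;\X_{-1})=I(A_0;W\mid\X_{-B-1}).
\]
Identity \eqref{eq:drift} remains true when the whole sequence $(E_j)_{j\in\mathbb Z}$ is added to the filtration. Apply Lemma~\ref{lem:entropy} to this larger filtration, from time $-B-1$ on, with $\mathcal A=\X_{-B-1}\vee\sigma(A_0)$. The reference law in that lemma depends only on $X_{-B-1}$, and not on $A_0$. By \eqref{eq:information} and \eqref{eq:fourth},
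\[
I(A_0;W\mid\X_{-B-1})\le\kappa B\delta^2\,\E\bar X_0^2\lesssim\delta^2\le\eta^4 .
\]
Since $|\theta_0-\eta|\le1$, it follows that $\E(\theta_0-\eta)^4\lesssim\eta^4$, and so $\|\theta_0\|_4\lesssim\eta$. Inserting this bound and \eqref{eq:fourth} into \eqref{eq:KL}, we get
\[
\KL_t(H)\lesssim\frac{n\delta^2\eta^2}{B}=\frac{nu^2}{mT},
\]
as required. \qed

\subsection{Proof of Proposition~\ref{prop:four}}
\label{sec:four}
Let $a=\sqrt{ut/T}\le1$. The state is $(X,Y)\in\{\pm1\}^2$, with $f(x,y)=x$ and $\pi(x,y)=(1+axy)/4$. With probability $\kappa_T$ the chain redraws $(X,Y)$ from $\pi$. With probability $\kappa_t-\kappa_T$ it redraws $X$ from $\pi(\cdot\mid Y)$. Otherwise it stays where it is. Each of the three moves is reversible with respect to $\pi$. The chain lies in $\C(T)$ because $(1-\kappa_T)^T\le e^{-2}$.

The functions $ay$ and $x-ay$ are orthogonal eigenfunctions. Their eigenvalues are $1-\kappa_T$ and $1-\kappa_t$, and their variances are $a^2$ and $1-a^2$. Therefore
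\[
\av=a^2T+(1-a^2)t=t+ut(1-t/T)\ge t(1+u/2).
\]
Let $\mu_k=\E[Y_k\mid\X_k]$. Then $\E[X_k\mid\X_{k-1}]=(1-\kappa_t)X_{k-1}+(\kappa_t-\kappa_T)a\mu_{k-1}$, and Lemma~\ref{lem:entropy} gives
\[
\KL_t(H)\le n\kappa_ta^2\,\E\mu_0^2\le\frac{2nu}T\,\E\mu_0^2 .
\]
Since $\E\mu_0^2\le1$, it remains to show that $\E\mu_0^2\le4u$.

Let $-G\le0$ be the last time at which the whole state was redrawn. The variable $G$ is independent of $Y_0$, and $\E G=(T-1)/2$. Given $G$, the vector $(Y_0,X_{-G},\dots,X_0)$ is independent of the earlier signs. Given $G$ and $Y_0$, the sign $X_{-G}$ has mean $aY_0$. Each later sign $X_k$, $k\le0$, has conditional mean
\[
(1-\kappa')X_{k-1}+\kappa'aY_0,\qquad\text{where }\kappa'=\frac{\kappa_t-\kappa_T}{1-\kappa_T}\in(0,\kappa_t].
\]
Apply \eqref{eq:information} conditionally on $G$, taking for $\nu$ the law of $(X_{-G},\dots,X_0)$ that corresponds to $a=0$. The first sign contributes at most $a^2$ to the relative entropy. By Lemma~\ref{lem:entropy} the others contribute at most $\kappa'a^2G$. Together with Pinsker's inequality, this gives
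\[
\tfrac12\E\mu_0^2\le I(Y_0;\X_0)\le I(Y_0;\X_0\mid G)\le a^2(1+\kappa_t\E G)=a^2\,\frac{T+t}{t+1}\le2u ,
\]
which completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:testing}}
\label{sec:testing}
We hide the states behind random labels, by the usual birthday argument. Let $\mathsf Z=\{\pm1\}\times[0,1)$, and let the function of interest be the first coordinate. The null model is the stationary two-state chain with parameter $\kappa_t$, with independent uniform variables as second coordinates. It is reversible, lies in $\C(t)$ and has asymptotic variance $t$. Its observations have law $\mathbb Q_0=\PP_t\otimes\mathrm{Leb}^n$.

Let $\mathsf H$ be the state space of $H$. Split $[0,1)$ into $N|\mathsf H|$ equal cells, and let $\Pi$ be a bijection from $\mathsf H\times\{1,\dots,N\}$ to the cells. Take independent uniform indices $i_k\in\{1,\dots,N\}$, draw $V_k$ uniformly from the cell $\Pi(H_k,i_k)$, and put $Z_k=(X_k,V_k)$. For fixed $\Pi$, the label $V_k$ determines $H_k$. Thus $(Z_k)$ is a stationary Markov chain on $\mathsf Z$, whose kernel reads a state of $H$ from the label, makes one step of $H$, and draws a new label. This model lies in $\C(T)$ and has asymptotic variance $s$. It is reversible if $H$ is.

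Now let $\Pi$ be uniformly random. With probability at least $1-n^2/N$ the indices $i_1,\dots,i_n$ are distinct. In that case the $n$ cells form a uniform sample without replacement, whatever the values of $H_1,\dots,H_n$. As $N\to\infty$, the law of $(Z_1,\dots,Z_n)$, averaged over $\Pi$, therefore converges in total variation to $\mathbb Q_1=\Law(X_1,\dots,X_n)\otimes\mathrm{Leb}^n$.

Suppose that $\psi(p,t)+\psi(q,T)<s-t$, and let $\mathsf A=\{|\est-s|\le\psi(q,T)\}$. For every $N$ and $\Pi$ this event has probability at least $1-e^{-2}$, so $\mathbb Q_1(\mathsf A)\ge1-e^{-2}$. On $\mathsf A$ we have $\est-t>\psi(p,t)$, so $\mathbb Q_0(\mathsf A)\le e^{-p}$. The data processing inequality gives, for $p\ge2$,
\[
\KL_t(H)=\KL(\mathbb Q_1\|\mathbb Q_0)\ge\mathbb Q_1(\mathsf A)\log\frac1{\mathbb Q_0(\mathsf A)}-\log2\ge(1-e^{-2})p-\log2>\frac p2 .
\]
This contradicts the hypothesis. \qed

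\subsection{Proof of Lemma~\ref{lem:OBM}}
\label{sec:OBM}
Put $\bar f=f-\pi(f)$. By A\ref{assum:UGE}, every bounded measurable $h$ satisfies
\begin{equation}
\label{eq:contraction}
\|\MK^kh-\pi(h)\|_\infty\le2\cdot4^{-\lfloor k/t\rfloor}\|h\|_\infty .
\end{equation}
Since $\pi(|\bar f|)\le1$, the autocovariance at lag $k\ge0$ is at most $2\cdot4^{-\lfloor k/t\rfloor}$ in absolute value. Summing over lags shows that $\av$ and $\sigma_b^2$ are at most $16t/3\le6t$.

\emph{Part (a).} The operator $\MK^k-\pi$ has norm at most $2$ on $L^1(\pi)$. By \eqref{eq:contraction} and the Riesz--Thorin theorem, its norm on $L^2(\pi)$ is at most $2\cdot2^{-\lfloor k/t\rfloor}$. Consider the stationary chain and let $S_j=\sum_{k=jb+1}^{(j+1)b}\bar f(Z_k)$. Then
\[
b\av=\E S_0^2+2\sum_{j\ge1}\E S_0S_j,\qquad b(2\sigma_{2b}^2-\sigma_b^2)=\E S_0^2+2\,\E S_0S_1 .
\]
The functions $g_0(z)=\E[S_0\mid Z_b=z]$ and $g_1(z)=\E[S_0\mid Z_0=z]$ are centered, and their squared $L^2(\pi)$ norms are at most $b\sigma_b^2$. By the Markov property, for $j\ge2$,
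\[
|\E S_0S_j|=|\pi(g_0\,\MK^{(j-1)b}g_1)|\le2\cdot2^{-(j-1)\lfloor b/t\rfloor}\,b\sigma_b^2 .
\]
Summing over $j\ge2$ gives $|2\sigma_{2b}^2-\sigma_b^2-\av|\le8\cdot2^{-\lfloor b/t\rfloor}\sigma_b^2$, and (a) follows.

\emph{Part (b).} Let $N=n-b+1\ge n/2$ and $W_i=b\,\pi_{b,i}(\bar f)^2$. Then
\[
\est_b=\frac1N\sum_{i=0}^{N-1}W_i-2b\,\pi_n(\bar f)\cdot\frac1N\sum_{i=0}^{N-1}\pi_{b,i}(\bar f)+b\,\pi_n(\bar f)^2 .
\]
Both $\pi_n(\bar f)$ and $N^{-1}\sum_i\pi_{b,i}(\bar f)$ are sums of $\bar f(Z_1),\dots,\bar f(Z_n)$ with weights in $[0,2/n]$. By Lemma~\ref{lem:linear} and the Cauchy--Schwarz inequality, the last two terms have $L^p$ norm $\lesssim tpb/n$.

Lemma~\ref{lem:linear} also gives $\E_z^{1/k}[W_0^k]\lesssim kt$ for all $z\in\mathsf Z$ and $k\ge1$. Hence $h(z)=\E_zW_0$ satisfies $\|h\|_\infty\lesssim t$ and $\pi(h)=\sigma_b^2$. One more application of Lemma~\ref{lem:linear} yields
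\[
\Bigl\|\frac1N\sum_{i=0}^{N-1}h(Z_i)-\sigma_b^2\Bigr\|_p\lesssim t\sqrt{pt/n}\le t\sqrt{pb/n}.
\]
It remains to treat the differences $W_i-h(Z_i)$. Expanding the exponential and using the moment bounds for $W_0$, we find absolute constants $c_3,C_3>0$ such that
\[
\E_z\exp\{\lambda(W_0-h(z))\}\le\exp(C_3\lambda^2t^2)\qquad\text{for all }z\in\mathsf Z,\ |\lambda|\le c_3/t .
\]
Along one residue class of $i$ modulo $b$, the variables $W_i-h(Z_i)$ form a martingale difference sequence with at most $n/b$ terms. Their sum therefore has moment generating function at most $\exp(C_3\lambda^2t^2n/b)$ for $|\lambda|\le c_3/t$. Chernoff's bound and Lemma~\ref{lem:moments} show that its $L^p$ norm is $\lesssim t(\sqrt{pn/b}+p)$. Adding the $b$ classes and dividing by $N$ gives a multiple of $t\chi(pb/n)$. \qed

\subsection{Proof of Lemma~\ref{lem:sets}}
\label{sec:sets}
\emph{Part (a).} Let $b\in[t,n/4]$ be a power of two. Apply Lemma~\ref{lem:OBM}(b) and Markov's inequality at order $\lambda_{p,t}(b)$. For an absolute constant $C_4$, the bounds
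\[
|\est_b-\sigma_b^2|\le C_4\Delta_{p,t}(b),\qquad|\est_{2b}-\sigma_{2b}^2|\le C_4\Delta_{p,t}(b)
\]
both hold outside an event of probability at most $2e^{-\lambda_{p,t}(b)}$. The function $e^{-x-1/x}$ decreases on $[1,\infty)$ and is invariant under $x\mapsto1/x$. So the sum of these probabilities over $b$ is at most
\[
4e^{-p}\sum_{j\ge0}\exp(-2^j-2^{-j})<e^{-p}.
\]
Outside the union of the exceptional events, Lemma~\ref{lem:OBM} gives $\est_b\le6t+C_4\Delta_{p,t}(b)$ and
\[
|F_b-\av|\le16\cdot2^{-b/t}\sigma_b^2+3C_4\Delta_{p,t}(b)\le16\cdot2^{-b/t}\est_b+11C_4\Delta_{p,t}(b).
\]
Thus (a) holds with $C_2=11C_4$.

\emph{Part (b).} We always have $|s-s'|\le6T$. It is therefore enough to prove that
\[
|s-s'|\lesssim\Omega:=t\phi(pT/n)+T\phi(qT/n).
\]
Let $p'=\max\{p,q\}$, and let $b$ be the power of two in $[b_{p',T},2b_{p',T})$. Then
\begin{equation}
\label{eq:choice}
T\le b\le2\min\{b_{p,T},b_{q,T}\},\qquad2^{-b/T}\le e^{-L(p'T/n)}\le\min\{1,p'T/n\}.
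\end{equation}
If $b>n/4$, then $TL(qT/n)>n/16$. In this case $\phi(qT/n)\ge1/4$, so $\Omega\ge T/4$ and we are done. Assume from now on that $b\le n/4$, so that \eqref{eq:set} holds at this $b$ for both sets.

By \eqref{eq:elementary} we have $\chi(pb_{p,T}/n)\le4\phi(pT/n)$, and likewise with $q$ in place of $p$. Together with \eqref{eq:choice}, this gives
\[
\Delta_{q,T}(b)=T\chi\Bigl(\frac{qb+b^2/b_{q,T}+b_{q,T}}n\Bigr)\le T\chi\Bigl(\frac{(2q+5)b_{q,T}}n\Bigr)\lesssim\Omega .
\]
The monotonicity of $L(x)$ and of $xL(x)$ gives $b_{p,t}\le b_{p,T}\le(T/t)b_{p,t}$. Hence $pb+b_{p,t}\le3pb_{p,T}$ and $b/b_{p,t}\le2T/t$. Therefore
\[
\Delta_{p,t}(b)\le t\chi\Bigl(\frac{3pb_{p,T}}n\Bigr)+t\chi\Bigl(\frac{2T}t\cdot\frac bn\Bigr)\le12\,t\phi(pT/n)+2T\chi(b/n)\lesssim\Omega ,
\]
where the last step uses $b\le qb_{q,T}$.

To control the bias allowed by the slower class, we use the bound on $\est_b$ imposed by the faster one. The first inequality in \eqref{eq:set} for $\Sset_{p,t}$, together with \eqref{eq:choice} and $x\le\phi(x)$, gives
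\[
2^{-b/T}\est_b\le6t\phi(p'T/n)+C_2\Delta_{p,t}(b)\lesssim\Omega .
\]
Finally, $2^{-b/t}\le2^{-b/T}$, and so
\[
|s-s'|\le|F_b-s|+|F_b-s'|\le32\cdot2^{-b/T}\est_b+C_2\Delta_{p,t}(b)+C_2\Delta_{q,T}(b)\lesssim\Omega ,
\]
which proves (b). \qed

\section{Probability inequalities}
\label{sec:inequalities}
This section collects three standard facts that were used above. The first converts deviation bounds into moment bounds.

\begin{lemma}
\label{lem:moments}
Let $p\ge2$ and $a>0$ be real numbers. If $\PP(|Y|>k^3a)\le e^{-kp}$ for all integers $k\ge1$, then $\|Y\|_p\lesssim a$.
\end{lemma}
\begin{proof}
We have $|Y|\le a\sum_{k\ge0}(k+1)^3\mathbf 1\{|Y|>k^3a\}$. Minkowski's inequality gives $\|Y\|_p\le a\sum_{k\ge0}(k+1)^3e^{-k}$.
\end{proof}

The second is a moment form of Hoeffding's inequality for uniformly ergodic chains. See \citet{Paulin} for more general statements.

\begin{lemma}
\label{lem:linear}
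Assume A\ref{assum:UGE}. For every initial distribution, bounded measurable $h$, weights $|a_k|\le1$ and real $p\ge2$,
\[
\Bigl\|\sum_{k=0}^{N-1}a_k\{h(Z_k)-\pi(h)\}\Bigr\|_p\lesssim\|h\|_\infty\sqrt{ptN}.
\]
\end{lemma}
\begin{proof}
Assume that $\|h\|_\infty=1$. If $N\le t$, the sum is at most $2N\le2\sqrt{tN}$ in absolute value. Otherwise split the indices into $t$ residue classes, each with at most $2N/t$ elements. Along one class the chain has kernel $\MK^t$. Consider the Doob martingale of the sum over this class, obtained by revealing its states in order. By \eqref{eq:contraction}, the first value and all increments of this martingale are at most $4\sum_{j\ge0}4^{-j}=16/3$ in absolute value. The Azuma--Hoeffding inequality and Lemma~\ref{lem:moments} bound the $L^p$ norm of the sum over the class by a multiple of $\sqrt{pN/t}$. Adding the $t$ classes gives the result.
\end{proof}

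The third bounds the relative entropy of a perturbed two-state chain.

\begin{lemma}
\label{lem:entropy}
Let $\kappa\in(0,1]$. Let $X_0,\dots,X_N$ be signs adapted to a filtration $(\mathcal H_k)$, with
\[
\E[X_k\mid\mathcal H_{k-1}]=(1-\kappa)X_{k-1}+\kappa y_k,\qquad1\le k\le N .
\]
Let $\nu_x$ be the law of $(X_1,\dots,X_N)$ in the case $X_0=x$ and $y_1=\dots=y_N=0$. Then, for every $\sigma$-field $\mathcal A$ with $\sigma(X_0)\subset\mathcal A\subset\mathcal H_0$,
\[
\E\,\KL\bigl(\Law(X_1,\dots,X_N\mid\mathcal A)\,\|\,\nu_{X_0}\bigr)\le\kappa\sum_{k=1}^N\E y_k^2 .
\]
\end{lemma}
\begin{proof}
Let $\bar y_k=\E[y_k\mid\mathcal A,X_1,\dots,X_{k-1}]$. The $k$-th term in the chain rule for relative entropy compares two laws on $\{\pm1\}$, with means $(1-\kappa)X_{k-1}+\kappa\bar y_k$ and $(1-\kappa)X_{k-1}$. Their relative entropy is at most their chi-square divergence, which equals
\[
\frac{\kappa^2\bar y_k^2}{1-(1-\kappa)^2}\le\kappa\bar y_k^2 .
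\]
By Jensen's inequality, $\E\bar y_k^2\le\E y_k^2$.
\end{proof}

\end{document}
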